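# Trading Target Update Frequencies for Step Sizes in Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tabular Q-learning can suppress noise by freezing its target for longer or by taking smaller steps. The two methods are usually compared through worst-case upper bounds. We compare their actual errors, one MDP at a time, under independent asynchronous sampling. From any nondecreasing target update schedule we construct step sizes for Q-learning without a frozen target. With the same number of samples, and up to a lower-order remainder, this algorithm is at least as accurate under every convex Lipschitz loss on every MDP with a unique optimal policy. With tied actions the statement fails, and a frozen target can beat every step-size sequence. The gain is bounded, however: for slowly growing schedules, about twice the samples suffice to match the overestimation on every MDP. The loss from freezing is not bounded, and can be of the order of the square root of the effective horizon.

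## 1 Introduction

Q-learning [16] estimates the optimal action-value function $Q^*$ of a Markov decision process (MDP) from sampled transitions. Each sample moves one entry of a table towards a bootstrapped target,
$$Q(s,a)\leftarrow Q(s,a)+\alpha\big(r+\gamma\max_{a'}Q^-(s',a')-Q(s,a)\big).$$
*Standard* Q-learning uses $Q^-=Q$. *Periodic* Q-learning, the tabular form of the target network of DQN [12], copies $Q$ into $Q^-$ only at the ends of cycles of lengths $K_0,K_1,\dots$. Following Weissmann, Aach, Wille, Kassing and Döring [17], we call $K_n$ the target update frequency (TUF).

These authors optimized an error bound over all schedules and found that geometrically growing TUFs remove a logarithm from the sample complexity. Their extended version [19] notes that the available asynchronous bounds for decreasing step sizes still contain such a logarithm. It also notes that no known bound for periodic Q-learning improves on standard Q-learning in all parameters. Upper bounds cannot decide which algorithm is more accurate, so we ask about the errors themselves.

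*Is there any MDP on which a TUF schedule achieves an accuracy that a step-size schedule cannot?*

Such MDPs exist, but they need tied or nearly tied actions, and for schedules of bounded growth the gain is at most a constant factor. To see why, read a step of size $\alpha$ as the average of two outcomes: a full target update with probability $\alpha$, and no update otherwise.

(i) If the optimal policy is unique, the Bellman operator is affine near $Q^*$. With suitable step sizes, standard Q-learning then averages periodic Q-learning over many ways of assigning the samples to cycles. Averaging lowers every convex loss.

(ii) In general the Bellman operator is only convex and monotone. Averaging over the update times still bounds the overestimation, but the unequal cycle lengths cost a constant.

**Theorem 1.1 (Informal).** *Let rewards be bounded, and let state-action pairs be drawn independently from a known distribution. Run periodic Q-learning with nondecreasing TUFs and $T$ samples. The following hold up to lower-order terms.*

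1. *There are step sizes, independent of the rewards and transitions, with which standard Q-learning is at least as accurate after $T$ samples on every MDP with a unique optimal policy.*
2. *If $K_{n+1}\le\rho K_n$, then on every MDP standard Q-learning matches the overestimation with $b(\rho)T$ samples and the supremum-norm error with $4b(\rho)T$ samples. One can take $b(2)=11$, and $b(\rho)\to2$ as $\rho\to1$.*
3. *On some MDP with tied actions, a constant TUF is strictly more accurate than every step-size sequence.*
4. *On some MDP with one action, periodic Q-learning with restarted inner loops needs at least about $2(1-\gamma)^{-1/2}$ times as many samples as standard Q-learning.*

Parts 1 and 2 are finite-time inequalities. In part 1, a constant TUF $K$ corresponds to the step size $1/K$, and a geometric schedule with ratio $\rho$ corresponds to approximately $\rho/((\rho-1)t)$. Both are divided by the sampling probability.

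**Remark 1.2.** In [17], tuning the TUF is interpreted as a way to reduce overestimation, on the basis of experiments against a constant step size. Part 3 shows that this effect can survive optimal tuning of the step size. Part 2 bounds its size.

Section 2 discusses related work and Section 3 defines the algorithms. Section 4 reduces both to recursions with additive noise. Section 5 constructs the step sizes and states the main results, and Section 6 concludes. Longer proofs are in the appendix.

## 2 Related work

Periodic Q-learning descends from phased Q-learning [6] and was analyzed with constant TUF by Lee and He [7]. The closest earlier comparison is by Li, Xu and Yu [10]. For sequential sweeps and $\gamma>1/2$, they bound its sample complexity by $\tilde{\mathcal O}(|\mathcal S||\mathcal A|(1-\gamma)^{-4}\varepsilon^{-2})$. This is the worst-case rate of standard Q-learning [9], and they conclude that freezing costs nothing. Variable TUFs are treated in [17] and, with Markovian sampling, in [19]. These works compare worst-case upper bounds. Our inequalities relate the two errors on the same MDP, and they show that freezing can cost a power of the horizon there.

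Weng et al. [18] compare double Q-learning with Q-learning in a similar spirit. They match step sizes and use asymptotic covariances [4] under a unique optimal policy. Ties make the leading error nonlinear [20], so covariances do not suffice for our purposes. The approximate exchange of batch sizes and step sizes is familiar from stochastic optimization [1].

Several of our tools are known. Averaged fixed-point iterations were linked to sums of Bernoulli variables in [3]. Filtering the noise out of the Q-learning recursion follows [15], and the linear lower comparison follows [8]. Our averaging argument is a form of Rao–Blackwellization related to the inequality of Marshall and Proschan [11]. The MDP in part 3 is a version of the maximization bias example in [14].

## 3 Preliminaries: from target update frequencies to step sizes

**Basics.** Consider a finite MDP with state-action space $\mathcal X=\mathcal S\times\mathcal A$, rewards in $[-1,1]$, discount factor $\gamma\in(0,1)$ and Bellman optimality operator $T^*$. Put $H=(1-\gamma)^{-1}$. We write $\|\cdot\|$ for the supremum norm and $y^+$ for the coordinatewise positive part. Inequalities between vectors are coordinatewise.

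The samples $(x_t,r_t,s_t')$ are i.i.d., and $x_t$ has a known law $d$ with $d(x)\ge\xi>0$. Both algorithms start from a deterministic table of norm at most $H$. All their iterates then have norm at most $H$.

**Periodic Q-learning.** Cycle $n\in\{0,\dots,N-1\}$ uses $K_n$ fresh samples $(x_{n,k},r_{n,k},s'_{n,k})$ and returns
$$\hat Q_{n+1}(x)=W_{n,0}(x)\hat Q_n(x)+\sum_{k=1}^{K_n}W_{n,k}(x)\Big(r_{n,k}+\gamma\max_a\hat Q_n(s'_{n,k},a)\Big).$$
The weights are nonnegative, sum to one, and depend only on the pairs visited in this cycle. For $k\ge1$, $W_{n,k}(x)=0$ unless $x_{n,k}=x$. The error is $\hat\Delta_n=\hat Q_n-Q^*$.

**Assumption 3.1.** There are $\beta\in(0,1]$ and $\kappa<\infty$ such that, for all $n$ and $x$,
$$\mathbb E\Big[\big(W_{n,0}(x)-(1-\beta)\big)^2+\sum_{k\ge1}W_{n,k}(x)^2\Big]\le\frac{\kappa}{K_n}.$$

**Remark 3.2.** The number $\beta$ is the fraction of a Bellman update that one cycle completes. The restarted stochastic gradient descent (SGD) of [17] and the sample mean both have $\beta=1$. SGD with the step size $h/(d(x)K_n)\le1$, constant within the cycle, has $\beta=1-e^{-h}$. Appendix A verifies these examples.

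**Standard Q-learning.** Given deterministic *rates* $\alpha_t\in[0,\xi]$, step $t$ changes only the entry $x_t$:
$$Q_t(x_t)=Q_{t-1}(x_t)+\frac{\beta\alpha_t}{d(x_t)}\Big(r_t+\gamma\max_aQ_{t-1}(s_t',a)-Q_{t-1}(x_t)\Big).$$
For $\beta=1$ and $d\equiv\xi$, this covers every deterministic step-size sequence in $[0,1]$ that is shared by all pairs. The error is $\Delta_t=Q_t-Q^*$.

**Losses and remainders.** A *loss* is a convex function $f:\mathbb R^{\mathcal X}\to\mathbb R$ that is 1-Lipschitz for $\|\cdot\|$. It is *monotone* if it is nondecreasing in each coordinate. The norm is a loss, and the overestimation $f_+(y)=\|y^+\|$ is a monotone loss.

Put $\bar\gamma=1-\beta(1-\gamma)$, fix $c\in(0,1-\bar\gamma)$, and let $\mu=e^{-c}>\bar\gamma$. We list the TUFs backwards: $k_j=K_{N-1-j}$ for $j<N$, and $k_j=K_0$ for $j\ge N$. The remainders of the two algorithms are
$$\hat R_N=\mu^N+\sum_{j<N}\frac{\mu^j}{k_j},\qquad R_T=\prod_{t\le T}(1-c\alpha_t)+\sum_{t\le T}\alpha_t^2\prod_{t<i\le T}(1-c\alpha_i).$$
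Equivalently, $\hat R_0=R_0=1$, $\hat R_{n+1}=\mu\hat R_n+1/K_n$ and $R_t=(1-c\alpha_t)R_{t-1}+\alpha_t^2$.

Constants $C$ depend only on $\gamma,\xi,\beta,\kappa,c$ (note that $|\mathcal X|\le1/\xi$). If the optimal policy is unique, constants $C_{\rm gap}$ may also depend on the smallest gap in $Q^*$ between the optimal action and another action at the same state. No constant depends on the schedule or the rates.

## 4 Abstract comparison analysis

Define the centered operator and the noise by
$$F(y)=(1-\beta)y+\beta\big(T^*(Q^*+y)-Q^*\big),$$
$$\delta_t=r_t+\gamma\max_aQ^*(s_t',a)-Q^*(x_t),\qquad \zeta_t(x)=\frac{\beta\delta_t}{d(x)}\mathbf 1\{x_t=x\}.$$
The map $F$ is monotone, convex in each output coordinate and $\bar\gamma$-Lipschitz, with $F(0)=0$. The $\zeta_t$ are i.i.d., bounded and centered, and their covariance $\Gamma$ is diagonal. Throughout, $G_0,G_1,\dots$ are independent $\mathcal N(0,\Gamma)$ vectors.

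For a finite sequence of vectors $g=(g_j)$, put
$$\Phi(g)=g_0+F\big(g_1+F(g_2+\cdots)\big).$$
This is value iteration with the error $g_j$ injected $j$ cycles before the end. The map $\Phi$ is monotone and convex, and $\|\Phi(g)-\Phi(g')\|\le\sum_j\bar\gamma^j\|g_j-g_j'\|$.

Fix a deterministic optimal policy with transition matrix $P^*$ on $\mathcal X$, and let $A=(1-\beta)I+\beta\gamma P^*$. The linear map $A$ has all the properties just listed for $F$, and $Ay\le F(y)$.

We often use the following form of Jensen's inequality. Adding conditionally centered noise to the argument of a convex function cannot lower its expectation.

### 4.1 Reduction to additive noise

The next three statements are proved in Appendix B.

**Lemma 4.1.** *For finitely many deterministic $\lambda_t\in[0,\bar\lambda]$ and $v=\sum_t\lambda_t^2$, there is a coupling with $\mathbb E\|\sum_t\lambda_t\zeta_t-\sqrt v\,G_0\|\le C\bar\lambda$.*

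For periodic Q-learning we need a lower bound on the error. It says that no inner loop in our class does better than the sample mean.

**Proposition 4.2.** *Suppose Assumption 3.1 holds.*

*(a) For every monotone loss,*
$$\mathbb Ef(\hat\Delta_N)\ge\mathbb Ef\big(\Phi((G_j/\sqrt{k_j})_{j<N})\big)-C\hat R_N.$$

*(b) Let $\bar\zeta_0,\bar\zeta_1,\dots$ be independent, where $\bar\zeta_j$ is the mean of $k_j$ independent copies of $\zeta_1$. If the optimal policy is unique, then for every loss,*
$$\mathbb Ef(\hat\Delta_N)\ge\mathbb Ef\Big(\sum_{j<N}A^j\bar\zeta_j\Big)-C_{\rm gap}\hat R_N.$$

For standard Q-learning, let $Y_0=0$ and
$$Y_t=(1-\alpha_t)Y_{t-1}+\alpha_t\big(F(Y_{t-1})+\zeta_t\big).$$
Define $Y_t^A$ in the same way with $A$ in place of $F$.

**Proposition 4.3.** *For all rates, $\mathbb E\|\Delta_T-Y_T\|\le CR_T$. If the optimal policy is unique, then also $\mathbb E\|\Delta_T-Y_T^A\|\le C_{\rm gap}R_T$.*

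### 4.2 Step sizes as random target updates

Let $B_1,\dots,B_T$ be independent Bernoulli coins with means $\alpha_1,\dots,\alpha_T$, independent of everything else. Let $J_t=\sum_{t<i\le T}B_i$ count the successes after time $t$. Then
$$\mathbb E z^{J_t}=\prod_{t<i\le T}\big(1-(1-z)\alpha_i\big). \tag{1}$$
Put $I_j=\{1\le t\le T:J_t=j\}$ and $a_j=\max_{t\in I_j}\alpha_t$, with $a_j=0$ if $I_j$ is empty. The interval $I_j$ plays the role of the $j$th cycle from the end.

**Proposition 4.4.** *For nonincreasing rates and every monotone loss,*
$$\mathbb Ef(Y_T)\le\mathbb Ef\big(\Phi((\sqrt{2a_j}\,G_j)_j)\big)+CR_T.$$
*The same holds with $-Y_T^A$ in place of $Y_T$, if $\Phi$ is formed with $A$ in place of $F$.*

*Proof.* We construct a process with random target updates whose average lies above $Y$. To prevent long cycles from collecting too much noise, samples receive less weight as a cycle ages.

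Let $\omega_0=1$. Put $\omega_t=1$ if $B_t=1$, and $\omega_t=(1-\alpha_t)\omega_{t-1}$ otherwise. Then $\mathbb E\omega_t=\alpha_t+(1-\alpha_t)^2\mathbb E\omega_{t-1}$, so $\mathbb E\omega_t\ge\frac12$ by induction. Hence $\lambda_t=\alpha_t\omega_t/\mathbb E\omega_t$ has mean $\alpha_t$ and is at most $2\alpha_t\omega_t$. Define $U_0=0$ and
$$U_t=(1-B_t)U_{t-1}+B_tF(U_{t-1})+\lambda_t\zeta_t.$$
Let $\bar U_t$ be the expectation of $U_t$ over the coins. Since $B_t$ is independent of the past and $F$ is convex,
$$\bar U_t\ge(1-\alpha_t)\bar U_{t-1}+\alpha_t\big(F(\bar U_{t-1})+\zeta_t\big).$$
Monotonicity of $F$ gives $\bar U_t\ge Y_t$ by induction. Therefore $\mathbb Ef(Y_T)\le\mathbb Ef(U_T)$.

Unrolling the recursion gives $U_T=\Phi(g)$ with $g_j=\sum_{t\in I_j}\lambda_t\zeta_t$. Every $t\in I_j$ except the first has $B_t=0$, and hence $2\alpha_t\omega_t^2\le\omega_{t-1}^2-\omega_t^2$. Telescoping yields
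$$v_j:=\sum_{t\in I_j}\lambda_t^2\le4a_j\sum_{t\in I_j}\alpha_t\omega_t^2\le4a_j\big(a_j+\tfrac12\big).$$
Thus $\sqrt{v_j}\le\sqrt{2a_j}+2a_j$.

Given the coins, the $g_j$ are independent, and $\lambda_t\le2a_j$ on $I_j$. By Lemma 4.1 we may replace $g_j$ by $\min(\sqrt{v_j},\sqrt{2a_j})G_j$ at cost $C\bar\gamma^ja_j$. By Jensen's inequality we may then raise the coefficient to $\sqrt{2a_j}$.

Each nonempty $I_j$ begins at a success or at time 1, and its first rate is $a_j$. Consequently
$$\sum_j\bar\gamma^ja_j\le\bar\gamma^{J_0}+\sum_tB_t\alpha_t\bar\gamma^{J_t}.$$
By (1), the right side has expectation at most $R_T$. For the last claim, apply the same argument to $A$ and $-\zeta_t$. ∎

## 5 Step size design

Assumption 3.1 is in force throughout this section. The proofs are in Appendix C.

**Unique optimal policy.** Put $T=\sum_{n<N}K_n$. We choose the rate at time $t$ as the reciprocal of the expected TUF at the random depth $J_t$:
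$$\alpha_t=\frac1{\mathbb E\,k_{J_t}},\qquad t=T,T-1,\dots,1. \tag{2}$$
This is an explicit backward recursion, because $J_T=0$ and the law of $J_t$ involves only later rates.

**Theorem 5.1.** *Let $1/\xi\le K_0\le\dots\le K_{N-1}$, and use the rates (2). On every MDP with a unique optimal policy, and for every loss $f$,*
$$\mathbb Ef(\Delta_T)\le\mathbb Ef(\hat\Delta_N)+C_{\rm gap}\hat R_N.$$

The proof assigns sample $t$ to the $j$th cycle from the end with probability $\alpha_tk_j\mathbb P(J_t=j)$. The choice (2) makes these probabilities sum to one, and the assignment can be made without overfilling any cycle.

**Remark 5.2.** For a constant TUF, (2) gives $\alpha_t=1/K$. For a geometric schedule, ignore rounding and the initial boundary, so that $k_j=k_0\rho^{-j}$ for all $j\ge0$ and $T=\sum_jk_j$. Then (2) becomes $1/\alpha_{t-1}=1/\alpha_t-(1-1/\rho)$, with solution $\alpha_t=\rho/((\rho-1)t)$. The growth $\gamma^{-2n/3}$ recommended in [17] thus corresponds to a rescaled linear rate, close to $3H/(2t)$ for large $H$.

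The remainder is negligible for both designs in [17, Section 5]. Write $\mu_0=(1+\gamma)/2$. For accuracy $\varepsilon\to0$, these designs have $\mu_0^N\asymp\varepsilon$ and either $k_j\asymp\varepsilon^{-2}$ or $k_j\asymp\varepsilon^{-2}\mu_0^{2j/3}$. Since $e^{\gamma-1}<\mu_0$, we may choose $\mu<\mu_0$, and then $\hat R_N=o(T^{-1/2})$. In contrast, Proposition 4.2(a) and Jensen's inequality show that the error is at least of order $T^{-1/2}$ whenever $\Gamma\ne0$.

**Arbitrary MDPs.** Here we use a simpler rule, which does not need $N$ in advance. Fix $L>1$ and $b>0$, and replace cycle $n$ by a block of
$$\lceil bK_n\rceil\text{ standard steps with rate }L/\lceil bK_n\rceil. \tag{3}$$
This uses $T'=\sum_n\lceil bK_n\rceil$ samples.

**Theorem 5.3.** *Let $K_0\ge1/\xi$. The following hold on every MDP.*

*(a) If $K_n\equiv K$ and $\alpha_t\equiv1/(2K)$, then for every monotone loss,*
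$$\mathbb Ef(\Delta_{2T})\le\mathbb Ef(\hat\Delta_N)+C\hat R_N.$$

*(b) Suppose $K_n\le K_{n+1}\le\rho K_n$. Choose $L>1$ such that $\nu=\sqrt\rho\,Le^{1-L}<1$, choose an integer $u\ge0$, and put*
$$b_0=2L\Big(\rho^{u/2}+\frac{L^{-u}\nu^{u+1}}{(L-1)(1-\nu)}\Big)^2.$$
*For $b\ge b_0$, rule (3) satisfies, for either sign,*
$$\mathbb E\|(\pm\Delta_{T'})^+\|\le\sqrt{b_0/b}\;\mathbb E\|\hat\Delta_N^+\|+CL\hat R_N.$$
*In particular, $b=4b_0$ gives $\mathbb E\|\Delta_{T'}\|\le\mathbb E\|\hat\Delta_N\|+CL\hat R_N$.*

No constant in this theorem depends on the gaps. It therefore also covers gaps of the same size as the noise.

**Remark 5.4.** For $\rho=2$, the choice $L=4$, $u=0$ gives $b_0<10.3$. Choosing $L$ near 1, then $u$ large, and then $\rho$ near 1 brings $b_0$ arbitrarily close to 2.

Error bounds for periodic Q-learning transfer through Theorem 5.3. For example, the growing design of [17] has ratio below 2 and reaches accuracy $\varepsilon$ with $\mathcal O(\xi^{-2}H^5\varepsilon^{-2})$ samples as $\varepsilon\to0$. Taking $b=45$ gives the same logarithm-free bound for the last iterate of standard Q-learning under our sampling model.

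**An MDP on which freezing helps.** For the remaining two results, let $\beta=1$ and $d\equiv\xi$, and let $Z_1,Z_2,\dots$ be independent standard normal variables.

Take states $0,1,\bot$ with $m$ actions each. Every action leads from $0$ to $1$ with reward zero, and from $1$ to $\bot$ with a uniform reward in $\{-1,1\}$. The state $\bot$ is absorbing with reward zero, so $Q^*=0$. Initialize the table to 1 at state $1$ and to 0 elsewhere.

**Theorem 5.5.** *On this MDP, two cycles of length $T/2$ with sample means satisfy*
$$\limsup_{T\to\infty}\sqrt{\xi T}\,\mathbb E\|\hat\Delta_2\|\le\sqrt2\;\mathbb E\max_{i\le2m}|Z_i|.$$
*Standard Q-learning with arbitrary rates, which may depend on $T$, satisfies*
$$\liminf_{T\to\infty}\sqrt{\xi T}\,\mathbb E\|\Delta_T^+\|\ge\gamma\sqrt{2.187}\;\mathbb E\max_{i\le m}Z_i.$$
*For $\gamma\ge0.96$ and all sufficiently large $m$, the second bound is strictly larger than the first.*

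Prepending $\lceil\log^2T\rceil$ cycles of length $\lceil T^{3/4}\rceil$ costs $o(T)$ samples, preserves the first bound, and makes $\hat R_N=o(T^{-1/2})$. Hence uniqueness cannot be dropped from Theorem 5.1, whatever rates replace (2).

**An MDP on which freezing hurts.** Take a ring of $m$ states with one action. It moves deterministically to the next state and pays a uniform reward in $\{-1,1\}$. Put
$$\chi_m=\frac1m\sum_{l=0}^{m-1}\frac1{1+2(H-1)(1-\cos(2\pi l/m))}.$$

**Theorem 5.6.** *On the ring, every sequence of schedules with $T\to\infty$ and $\hat R_N=o(T^{-1/2})$, monotone or not, satisfies*
$$\liminf\sqrt{\xi T}\,\mathbb E\|\hat\Delta_N\|\ge H\,\mathbb E\max_{i\le m}|Z_i|.$$
*Standard Q-learning with $\alpha_t=H/(t+mH)$ satisfies*
$$\limsup\sqrt{\xi T}\,\mathbb E\|\Delta_T\|\le H\sqrt{\chi_m}\;\mathbb E\max_{i\le m}|Z_i|.$$
*Moreover, $1/\chi_m\to\sqrt{4H-3}$ as $m\to\infty$.*

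For $\gamma=0.99$ and a long ring, each such schedule therefore needs more than 19 times as many samples to reach the same small error.

## 6 Contributions and future work

We have shown how to convert a TUF schedule into step sizes without knowing the rewards or transitions. The conversion loses nothing to first order when the optimal policy is unique. On arbitrary MDPs it costs at most a factor determined by the growth ratio of the schedule, and for some schedules a cost is unavoidable. For restarted inner loops, no converse with an absolute constant exists.

Three questions remain open. (i) We do not know the best constants in Theorem 5.3, and we have not tracked how $C$ depends on $H$ and $\xi$. (ii) Our sampling model is narrower than those of [17, 19]. Under adaptive exploration the two algorithms collect different data, and a comparison must account for this. (iii) The treatment of ties uses monotonicity of the Bellman update, which function approximation generally destroys. Our results say nothing about the stabilizing role of target networks in that setting.

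## References

[1] L. Bottou, F. E. Curtis, J. Nocedal. Optimization methods for large-scale machine learning. *SIAM Review* 60, 2018.

[2] K. L. Chung. On a stochastic approximation method. *Ann. Math. Statist.* 25, 1954.

[3] R. Cominetti, J. A. Soto, J. Vaisman. On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. *Israel J. Math.* 199, 2014.

[4] A. M. Devraj, S. Meyn. Zap Q-learning. *NeurIPS*, 2017.

[5] L. Goldstein. Bounds on the constant in the mean central limit theorem. *Ann. Probab.* 38, 2010.

[6] M. Kearns, S. Singh. Finite-sample convergence rates for Q-learning and indirect algorithms. *NeurIPS* 11, 1999.

[7] D. Lee, N. He. Periodic Q-learning. *L4DC*, 2020.

[8] D. Lee, J. Hu, N. He. A discrete-time switching system analysis of Q-learning. arXiv:2102.08583.

[9] G. Li, C. Cai, Y. Chen, Y. Wei, Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. *Oper. Res.* 72, 2024.

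[10] Z. Li, T. Xu, Y. Yu. A note on target Q-learning for solving finite MDPs with a generative oracle. arXiv:2203.11489.

[11] A. W. Marshall, F. Proschan. An inequality for convex functions involving majorization. *J. Math. Anal. Appl.* 12, 1965.

[12] V. Mnih et al. Human-level control through deep reinforcement learning. *Nature* 518, 2015.

[13] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62, 1967.

[14] R. S. Sutton, A. G. Barto. *Reinforcement Learning: An Introduction*, 2nd ed. MIT Press, 2018.

[15] M. J. Wainwright. Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265.

[16] C. Watkins, P. Dayan. Q-learning. *Machine Learning* 8, 1992.

[17] S. Weissmann, T. Aach, B. Wille, S. Kassing, L. Döring. The role of target update frequencies in Q-learning. arXiv:2602.03911.

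[18] W. Weng, H. Gupta, N. He, L. Ying, R. Srikant. The mean-squared error of double Q-learning. *NeurIPS*, 2020.

[19] B. Wille, S. Weissmann, T. Aach, S. Kassing, L. Döring. On target update schedules in Q-learning under independent and Markovian sampling. arXiv:2612.27450.

[20] Y. Zhang, D. Huo, Y. Chen, Q. Xie. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. arXiv:2404.06023.

## A Algorithmic details

We verify Remark 3.2. Fix a pair $x$ and a cycle of length $K$, and let $n_x\sim\mathrm{Bin}(K,d(x))$ count its visits.

*Restarted SGD.* The inner step sizes of [17] are $\tau_k=2/(\xi k+2)$ for $k\ge0$. Let $S_k$ be the expected sum of all squared weights after $k$ steps. Then $S_0=1$ and
$$S_{k+1}\le(1-d(x)\tau_k)S_k+d(x)\tau_k^2.$$
Since $2\tau_k-\xi\tau_k^2\le2\tau_{k+1}$, induction gives $S_k\le2\tau_k$. Hence $\kappa=4/\xi$ works.

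*Sample means.* If unvisited entries are left unchanged, the squared weights sum to $1/\max(n_x,1)$. Moreover,
$$\mathbb E\frac1{\max(n_x,1)}\le\mathbb E\frac2{n_x+1}\le\frac2{\xi K}. \tag{4}$$

*Constant steps.* For $\tau=h/(d(x)K)$ we have $\sum_{k\ge1}W_k^2\le\tau$ and $W_0=(1-\tau)^{n_x}$. Also $|W_0-e^{-h}|\le n_x\tau^2+|\tau n_x-h|$, which has second moment $\mathcal O(1/K)$.

## B Reduction to additive noise: proofs of Section 4

### B.1 Proof of Lemma 4.1

We use the $L^1$ Berry–Esseen theorem [5]. It states that a sum of independent centered real variables $X_i$ with total variance $\sigma^2>0$ is within Wasserstein-1 distance $\sigma^{-2}\sum_i\mathbb E|X_i|^3$ of $\mathcal N(0,\sigma^2)$. If $|X_i|\le M$ for all $i$, this distance is at most $M$.

Assume $v>0$ and condition on the visited pairs. The coordinates of $\sum_t\lambda_t\zeta_t$ are then independent. Coordinate $x$ is a sum of independent centered terms bounded by $C\bar\lambda$. Its variance is $V_x\Gamma_{xx}$, where $V_x=\sum_t\lambda_t^2\mathbf 1\{x_t=x\}/d(x)$.

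We can therefore couple coordinate $x$ with $\sqrt{V_x}\,G_0(x)$ at cost $C\bar\lambda$, in such a way that $G_0$ has conditional law $\mathcal N(0,\Gamma)$. Finally, $\mathbb EV_x=v$ and $\mathrm{Var}\,V_x\le\bar\lambda^2v/\xi$, so
$$\mathbb E|\sqrt{V_x}-\sqrt v|\le\mathbb E|V_x-v|/\sqrt v\le\bar\lambda/\sqrt\xi.$$
Summing over $x$ proves the claim. ∎

### B.2 Proof of Proposition 4.2

Put $\phi(y,s')=\gamma\max_a(Q^*+y)(s',a)-\gamma\max_aQ^*(s',a)$, so that $|\phi(y,s')|\le\|y\|$. Its mean over the successor of $x$ is $F_1(y)(x)$, where $F_1(y)=T^*(Q^*+y)-Q^*$.

If the optimal policy is unique, then $F(y)=Ay$ whenever $\|y\|$ is at most half the smallest gap. Since always $\|F(y)-Ay\|\le2\|y\|$, it follows that
$$\|F(y)-Ay\|\le C_{\rm gap}\|y\|^2. \tag{5}$$

*Step 1: additive noise.* The periodic update can be written as $\hat\Delta_{n+1}=F(\hat\Delta_n)+\hat g_n+\eta_n$. Here $\hat g_n(x)=\sum_{k\ge1}W_{n,k}(x)\delta_{n,k}$ and
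$$\eta_n(x)=\big(W_{n,0}(x)-1+\beta\big)\big(\hat\Delta_n-F_1(\hat\Delta_n)\big)(x)+\sum_{k\ge1}W_{n,k}(x)\big(\phi(\hat\Delta_n,s'_{n,k})-F_1(\hat\Delta_n)(x)\big).$$
Given $\hat\Delta_n$ and the visits of cycle $n$, each of the two sums has independent centered terms. The weights are independent of $\hat\Delta_n$. Assumption 3.1 therefore gives
$$\mathbb E\|\hat g_n\|^2\le C/K_n,\qquad\mathbb E\|\eta_n\|^2\le C\,\mathbb E\|\hat\Delta_n\|^2/K_n\le C/K_n.$$
The inequality $(\bar\gamma p+q)^2\le\bar\gamma p^2+q^2/(1-\bar\gamma)$ yields $\mathbb E\|\hat\Delta_{n+1}\|^2\le\bar\gamma\,\mathbb E\|\hat\Delta_n\|^2+C/K_n$. Hence $\mathbb E\|\hat\Delta_n\|^2\le C\hat R_n$ and $\mathbb E\|\eta_n\|\le C(\hat R_n+1/K_n)$.

Let $X_0=0$ and $X_{n+1}=F(X_n)+\hat g_n$. Then $z_n=\mathbb E\|\hat\Delta_n-X_n\|$ satisfies
$$z_{n+1}\le\bar\gamma z_n+C(\hat R_n+1/K_n).$$
Taking $C\ge z_0$, induction gives $z_n\le C\hat R_n/(\mu-\bar\gamma)$. In case (b), define $X_n$ with $A$ in place of $F$. By (5), the same argument applies with $C_{\rm gap}$.

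*Step 2: equal weights.* In both cases $f(X_N)$ is a convex function of $(\hat g_n)_n$. Let $\bar\delta_n(x)$ be the mean of $\delta_{n,k}$ over the $n_x$ visits to $x$ in cycle $n$, and zero if there are none.

Condition on all visits and all these means. By exchangeability, the conditional mean of $\hat g_n(x)$ is $(1-W_{n,0}(x))\bar\delta_n(x)$. Replacing each $\hat g_n$ by its conditional mean cannot increase $\mathbb Ef(X_N)$.

The average of $\zeta(x)$ over cycle $n$ differs from this conditional mean by
$$\bar\delta_n(x)\Big(\frac{\beta n_x}{K_nd(x)}-1+W_{n,0}(x)\Big).$$
Both factors have second moment at most $C/K_n$, by (4), the binomial variance and Assumption 3.1. The product thus has first absolute moment at most $C/K_n$.

We may therefore pass to the cycle averages $\bar\zeta_j$, with $j=N-1-n$, at total cost $C\sum_{j<N}\bar\gamma^j/k_j\le C\hat R_N$. This proves (b). For (a), Lemma 4.1 replaces $\bar\zeta_j$ by $G_j/\sqrt{k_j}$ at the same cost. ∎

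### B.3 Proof of Proposition 4.3

Put $\theta=1-\bar\gamma>c$. By induction, if $z_0\le C$ and
$$z_t\le(1-\theta\alpha_t)z_{t-1}+C\alpha_tR_{t-1}+C\alpha_t^2, \tag{6}$$
then $z_t\le CR_t/(\theta-c)$.

The standard update has the form
$$\Delta_t=(1-\alpha_t)\Delta_{t-1}+\alpha_t\big(F(\Delta_{t-1})+\zeta_t+\eta_t\big),$$
where now $(\eta_t)$ is a martingale difference sequence with $\|\eta_t\|\le C\|\Delta_{t-1}\|$.

First let $M_0=0$ and $M_t=(1-\alpha_t)M_{t-1}+\alpha_t(\zeta_t+\eta_t)$. The noise is bounded and conditionally centered, so $\mathbb E\|M_t\|_2^2$ satisfies (6) and is at most $CR_t$. Moreover,
$$\|\Delta_t-M_t\|\le(1-\theta\alpha_t)\|\Delta_{t-1}-M_{t-1}\|+\alpha_t\|M_{t-1}\|.$$
By convexity, the square of the right side is at most $(1-\theta\alpha_t)\|\Delta_{t-1}-M_{t-1}\|^2+\alpha_t\|M_{t-1}\|^2/\theta$. Applying (6) gives $\mathbb E\|\Delta_t\|^2\le CR_t$.

Next let $M_0'=0$ and $M_t'=(1-\alpha_t)M_{t-1}'+\alpha_t\eta_t$. Then
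$$\mathbb E\|M_t'\|_2^2\le(1-\alpha_t)^2\,\mathbb E\|M_{t-1}'\|_2^2+C\alpha_t^2R_{t-1}.$$
On the other hand, $R_t^2\ge(1-\alpha_t)^2R_{t-1}^2+2(1-c)\alpha_t^2R_{t-1}$. Induction gives $\mathbb E\|M_t'\|_2^2\le CR_t^2$.

Finally, $D_t=\Delta_t-Y_t-M_t'$ satisfies
$$\|D_t\|\le(1-\theta\alpha_t)\|D_{t-1}\|+\alpha_t\|M_{t-1}'\|.$$
Thus (6) gives $\mathbb E\|D_t\|\le CR_t$, which proves the first claim. With $Y^A$ in place of $Y$, (5) adds the term $C_{\rm gap}\alpha_t\|\Delta_{t-1}\|^2$ on the right, and (6) applies again. ∎

## C Step size design: proofs of Section 5

### C.1 Proof of Theorem 5.1

Since $k_j\ge1/\xi$, the rates (2) are admissible. At most one success $t$ has $J_t=j$, and there is one exactly when $J_0>j$. Hence
$$\sum_t\alpha_t\mathbb P(J_t=j)=\mathbb P(J_0>j)\le1. \tag{7}$$

*Step 1: assigning samples to cycles.* The identity (1) also holds with the matrix $A$ in place of $z$. Therefore
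$$Y_T^A=\sum_t\alpha_t\,\mathbb E[A^{J_t}]\,\zeta_t=\sum_{j<T}\frac{A^j}{k_j}\sum_t\pi_{t,j}\zeta_t,\qquad\pi_{t,j}=\alpha_tk_j\mathbb P(J_t=j).$$
By (2) and (7), the matrix $\pi$ lies in the polytope
$$\Big\{\pi\ge0:\ \sum_j\pi_{t,j}=1\text{ for all }t,\quad\sum_t\pi_{t,j}\le k_j\text{ for all }j\Big\}.$$
This is a transportation polytope with integer data, so its vertices are 0–1 matrices.

The expected loss is convex in $\pi$ and is thus bounded by its value at some vertex. A vertex splits the samples into disjoint sets, of which the $j$th has at most $k_j$ elements. Fill each set to size $k_j$ with independent copies of $\zeta_1$. Jensen's inequality gives
$$\mathbb Ef(Y_T^A)\le\mathbb Ef\Big(\sum_{j<T}A^j\bar\zeta_j\Big)\le\mathbb Ef\Big(\sum_{j<N}A^j\bar\zeta_j\Big)+C\bar\gamma^N.$$
By Propositions 4.2(b) and 4.3, it remains to show that $R_T\le C\hat R_N$.

*Step 2: the remainder.* Let $h(n)=\sum_{j<n}k_j$, interpolated linearly. This function is concave and strictly increasing, and $h(N)=T$. By (2) and (7),
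$$T=\sum_t\alpha_t\mathbb Ek_{J_t}=\mathbb Eh(J_0)\le h(\mathbb EJ_0).$$
So $\sum_t\alpha_t=\mathbb EJ_0\ge N$, and $\prod_t(1-c\alpha_t)\le\mu^N$.

Next use $1-c\alpha\le(1-c\alpha/2)^2$, then (1), and then Cauchy–Schwarz with $(1-c/2)^2\le\mu$:
$$\prod_{t<i\le T}(1-c\alpha_i)\le\big(\mathbb E(1-c/2)^{J_t}\big)^2\le\mathbb E[k_{J_t}]\;\mathbb E\Big[\frac{\mu^{J_t}}{k_{J_t}}\Big].$$
Multiply by $\alpha_t^2$ and sum over $t$. By (2) and (7), the result is at most $\sum_{j\ge0}\mu^j/k_j\le\hat R_N/(1-\mu)$. ∎

### C.2 Proof of Theorem 5.3

Part (a) uses rule (3) with $L=1$ and $b=2$. In both parts $b\ge2L$, so the rates are admissible and nonincreasing. Block $n$ multiplies $R$ by at most $e^{-cL}\le\mu$ and adds at most $L/K_n$. Hence $R_{T'}\le L\hat R_N$. We apply Propositions 4.3 and 4.4 with horizon $T'$.

(a) Here $2a_j\le1/K$. Drop the indices $j\ge N$ at cost $C\bar\gamma^N$, and raise the other coefficients to $1/\sqrt K$ by Jensen's inequality. Proposition 4.2(a) completes the proof.

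(b) Let $M=\mathbb Ef_+(\Phi((G_j/\sqrt{k_j})_{j<N}))$. Jensen's inequality and Proposition 4.2(a) give
$$\mathbb Ef_+(G_0)/\sqrt{k_0}\le M\le\mathbb Ef_+(\hat\Delta_N)+C\hat R_N. \tag{8}$$
Number the blocks backwards from 0. For nonempty $I_j$, let $m_j$ be the block that contains its first element. Then $2a_j\le2L/(bk_{m_j})$. Call $j$ *exceptional* if $I_j$ is nonempty and $m_j>j+u$.

*Exceptional indices.* If $m_j=m$, the last $m$ blocks contain at most $j$ successes. Their number of successes $S$ has mean $mL$, so
$$\mathbb P(m_j=m)\le L^j\,\mathbb EL^{-S}\le L^je^{-m(L-1)}.$$
Summing over $0\le j<m-u$ and $m>u$ gives
$$\mathbb E\sum_{j\text{ exceptional}}\rho^{m_j/2}\le\frac{L^{-u}}{L-1}\sum_{m>u}\nu^m=\frac{L^{-u}\nu^{u+1}}{(L-1)(1-\nu)}=:D.$$
Monotonicity and the Lipschitz bound for $\Phi$ imply
$$f_+(\Phi(g+g'))\le f_+(\Phi(g))+\sum_jf_+(g_j').$$
Also $k_m\ge\rho^{-m}k_0$. By (8), setting all exceptional entries to zero therefore costs at most $\sqrt{2L/b}\,DM$.

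*Other indices.* These satisfy $\sqrt{2a_j}\le\vartheta/\sqrt{k_j}$, where $\vartheta=\sqrt{2L\rho^u/b}\le1$. Drop those with $j\ge N$ at cost $C\bar\gamma^N$. Conditionally on the coins, raise every coefficient with $j<N$ to $\vartheta/\sqrt{k_j}$. Since $f_+\circ\Phi$ is convex and vanishes at zero, the resulting expectation is at most $\vartheta M$.

The two estimates together give
$$\mathbb Ef_+(Y_{T'})\le\sqrt{2L/b}\,(\rho^{u/2}+D)M+CL\hat R_N=\sqrt{b_0/b}\,M+CL\hat R_N.$$
With (8) and Proposition 4.3, this proves the claim for the plus sign.

For the minus sign, $Ay\le F(y)$ and monotonicity give $-Y_t\le-Y_t^A$. Repeat the argument for $-Y^A$, with $M$ replaced by the quantity $M_A$ formed with $A$. The first inequality of (8) also holds for $M_A$, and $M_A\le M$ because $Ay\le F(y)$. Finally, $\|y\|\le\|y^+\|+\|(-y)^+\|$ gives the bound on the norm. ∎

### C.3 Proof of Theorem 5.5

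*Periodic Q-learning.* Except with exponentially small probability, both cycles visit every pair. The entries of $\hat Q_2$ at state $1$ are then the $m$ reward means of the second cycle. The entries at state $0$ equal $\gamma$ times the largest reward mean of the first cycle. Multiplied by $\sqrt{\xi T/2}$, these $2m$ means converge jointly to independent standard normals, and their second moments are bounded by (4). This proves the first bound.

*Step 1: a priori bounds for standard Q-learning.* Pass to a subsequence attaining the lower limit. We may assume that $\mathbb E\|Q_T^+\|=\mathcal O(T^{-1/2})$ along it. Put
$$p_t=\prod_{t<l\le T}(1-\alpha_l),\qquad w_t=\alpha_tp_t=p_t-p_{t-1}.$$
For $x=(1,a)$,
$$Q_t(x)=\Pi_{0,t}(x)+\sum_{i\le t}\alpha_i\Pi_{i,t}(x)\zeta_i(x),\qquad\Pi_{i,t}(x)=\prod_{i<l\le t}\Big(1-\frac{\alpha_l}{\xi}\mathbf 1\{x_l=x\}\Big).$$
Here $\Pi_{i,t}(x)\in[0,1]$ has mean $p_i/p_t$.

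Since $\mathbb EQ_T(x)=p_0\ge0$, both $p_0$ and $\mathbb E|Q_T(x)|$ are $\mathcal O(T^{-1/2})$. Given the visits, the sum above is a symmetric Rademacher sum. Khintchine's inequality, followed by Jensen's inequality for the Euclidean norm, gives $\mathbb E|Q_T(x)|\ge(\frac12\sum_iw_i^2)^{1/2}$. Consequently
$$p_0\to0,\qquad\sum_iw_i^2=\mathcal O(1/T). \tag{9}$$

*Step 2: the maximization bias.* Fix $\epsilon\in(0,1)$ and let $\mathcal I=\{i:p_{i-1}\ge\epsilon,\ w_i\le T^{-3/4}\}$. Implicit constants may now depend on $\epsilon$.

Dropping $\Pi_{0,t}\ge0$, and averaging out the rewards at times outside $\mathcal I$, can only lower $\mathbb E\max_aQ_t(1,a)$. In the remaining sum, replace $\Pi_{i,t}$ by its mean. The variance of a product of independent $[0,1]$-valued variables is at most the sum of their variances. The replacement therefore has mean square error at most
$$\xi^{-2}\sum_{i\in\mathcal I}\alpha_i^2\sum_{l>i}\alpha_l^2=\mathcal O(T^{-2})$$
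in each coordinate. Here we used (9) and the bound $\alpha_l\le w_l/\epsilon$ for $l\ge i\in\mathcal I$.

The resulting weights $w_i/p_t$ are at most $T^{-3/4}/\epsilon$. With $e_m=\mathbb E\max_{i\le m}Z_i$, Lemma 4.1 gives, uniformly in $t$,
$$\mathbb E\max_aQ_t(1,a)\ge\frac{e_m}{\sqrt\xi\,p_t}\Big(\sum_{i\in\mathcal I,\,i\le t}w_i^2\Big)^{1/2}-\mathcal O(T^{-3/4}).$$
The update at state $0$ gives $\mathbb EQ_T(0,a)=\gamma\sum_tw_t\,\mathbb E\max_{a'}Q_{t-1}(1,a')$. Hence
$$\mathbb E\|Q_T^+\|\ge\frac{\gamma e_m}{\sqrt\xi}\,\Sigma-\mathcal O(T^{-3/4}),\qquad\Sigma=\sum_t\frac{w_t}{p_{t-1}}\Big(\sum_{i\in\mathcal I,\,i<t}w_i^2\Big)^{1/2}.$$

*Step 3: a lower bound on $\Sigma$.* Put $\varphi_i=(p_i^{4/3}-p_{i-1}^{4/3})^{1/2}$. Then $\sum_{i<t}\varphi_i^2\le p_{t-1}^{4/3}$, and Cauchy–Schwarz gives
$$\Sigma\ge\sum_{i\in\mathcal I}w_i\varphi_i\sum_{t>i}w_tp_{t-1}^{-5/3}.$$
We have $\varphi_i^2\ge\frac43w_ip_{i-1}^{1/3}$, and the inner sum is at least $\int_{p_i}^1p^{-5/3}dp=\frac32(p_i^{-2/3}-1)$. With $h_i=p_{i-1}^{1/6}(p_i^{-2/3}-1)$, Hölder's inequality and $|\mathcal I|\le T$ yield
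$$\Sigma\ge\sqrt3\sum_{i\in\mathcal I}w_i^{3/2}h_i\ge\sqrt{\frac3T}\,\Big(\sum_{i\in\mathcal I}w_ih_i^{2/3}\Big)^{3/2}.$$
The intervals $[p_{i-1},p_i]$ with $i\in\mathcal I$ have vanishing length. By (9), they cover $[\epsilon,1]$ up to a set of measure at most $\max_iw_i+T^{3/4}\sum_iw_i^2\to0$. The last sum is thus a Riemann sum converging to
$$\int_\epsilon^1p^{-1/3}(1-p^{2/3})^{2/3}\,dp=\frac9{10}(1-\epsilon^{2/3})^{5/3}.$$
Letting $\epsilon\to0$ proves the second bound, since $3(9/10)^3=2.187$.

Both Gaussian expectations in the theorem are asymptotic to $\sqrt{2\log m}$, and $0.96^2\cdot2.187>2$. This gives the final claim. ∎

### C.4 Proof of Theorem 5.6

Here $\xi=1/m$, $\Gamma=mI$ and $F=A=\gamma P^*$, where $P^*$ is the cyclic shift.

*Periodic Q-learning.* By Proposition 4.2(b) and Lemma 4.1,
$$\mathbb E\|\hat\Delta_N\|\ge\mathbb E\Big\|\sum_{j<N}\frac{A^jG_j}{\sqrt{k_j}}\Big\|-C\hat R_N=\Big(\sum_{j<N}\frac{\gamma^{2j}}{k_j}\Big)^{1/2}\mathbb E\|G_0\|-C\hat R_N.$$
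By Cauchy–Schwarz, the square root is at least $H(1-\gamma^N)/\sqrt T$. Since $\hat R_N\to0$ forces $N\to\infty$, the first bound follows.

*Standard Q-learning.* Apply Proposition 4.3 with $c=3/(4H)$. Then $R_T=\mathcal O(T^{-3/4})$, so it suffices to study $Y_T=\sum_t\Psi_t\zeta_t$, where
$$\Psi_t=\alpha_t\prod_{t<i\le T}\big(I-\alpha_i(I-A)\big),\qquad\|\Psi_t\|\le\alpha_t\prod_{t<i\le T}\Big(1-\frac{\alpha_i}H\Big)=\frac H{T+mH}.$$
The covariance of $\sqrt\xi\,Y_T$ is circulant. Its eigenvalue $z_T$ at frequency $\omega=2\pi l/m$ obeys
$$z_t=\big|1-\alpha_t(1-\gamma e^{\mathrm i\omega})\big|^2z_{t-1}+\alpha_t^2=\Big(1-\frac pt+\mathcal O(t^{-2})\Big)z_{t-1}+\frac{H^2+o(1)}{t^2},$$
with $p=2H(1-\gamma\cos\omega)\ge2$. For such a recursion with $p>1$, Chung's lemma [2] gives $tz_t\to H^2/(p-1)$. Here $p-1=1+2(H-1)(1-\cos\omega)$.

By the Lindeberg central limit theorem, $\sqrt{\xi T}\,Y_T$ converges to a centered Gaussian vector whose coordinates have variance $H^2\chi_m$. Second moments are bounded, so the expected norms converge too.

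Šidák's inequality [13] states that every centered Gaussian vector $V$ satisfies $\mathbb P(\|V\|\le z)\ge\prod_i\mathbb P(|V_i|\le z)$. The expected norm of the limit is therefore at most its value for independent coordinates, which is the second bound.

Finally, $\chi_m$ is a Riemann sum for
$$\frac1{2\pi}\int_0^{2\pi}\frac{d\omega}{2H-1-(2H-2)\cos\omega}=\frac1{\sqrt{4H-3}}.\qquad∎$$
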